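\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\eop}{\hfill \hbox{\rule{6pt}{6pt}}\medskip}

\begin{document}

\title{On strongly subadditive entropies which obey\\ no non-Shannon inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Ferreri's hypoentropies and the Tsallis entropies of order
$q\geq 1$ are strongly subadditive, as Shannon's entropy is. Shannon's entropy
also obeys the so-called non-Shannon inequalities, the first of which was found by
Zhang and Yeung. We ask whether such inequalities follow from the properties which
are usually established for a generalized entropy. From hypoentropies at widely
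separated levels we build a single symmetric, expansible, continuous, concave and
strongly subadditive entropy whose entropy vectors fill the interior of the
polymatroid cone, for every number of variables. Hence these properties imply no
non-Shannon inequality. Entropies with these properties and with no homogeneous
linear non-Shannon inequality exist even uniformly close to Shannon's entropy. The
chain rule changes the answer. The strongly subadditive entropies of the form
$\sum_i f(p_i)$, with $f$ continuous, have no common linear non-Shannon inequality
in four variables, but they do have one in sufficiently many variables.

\vspace{3mm}

\section{Preliminaries}

All random variables in this paper take finitely many values, and no bound is put
on the number of values. We write $p(x)$ and $p(x,y)$ for their probabilities,
$[n]\equiv\{1,\cdots,n\}$, $X_S\equiv(X_i)_{i\in S}$ and $t_+\equiv\max\{t,0\}$.
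Logarithms are natural. Inequalities between vectors are meant coordinatewise.

The entropy of Shannon \cite{Sha} and its extension by Tsallis \cite{Tsa} are
\begin{equation*}
H(X)\equiv-\sum_x p(x)\log p(x),\qquad
T_q(X)\equiv\frac{1}{q-1}\Big(1-\sum_x p(x)^q\Big),
\end{equation*}
with $T_1\equiv H$. In 1980 Ferreri \cite{Fer} defined the \emph{hypoentropy} at
the level $\lambda>0$,
\begin{equation*}
F_\lambda(X)\equiv\frac{1+\lambda}{\lambda}\log(1+\lambda)
-\frac1\lambda\sum_x(1+\lambda p(x))\log(1+\lambda p(x)).
\end{equation*}
Furuichi, Mitroi-Symeonidis and Symeonidis \cite{FMS} joined the two families in
the Tsallis hypoentropy $H_{\lambda,q}$, which we take with their normalizing
factor $\lambda^{1-q}$. They proved a chain rule for it, and the strong
subadditivity for $1\leq q\leq2$ \cite[Lemma 4.2, Theorem 4.7]{FMS}. The case
$q=1$ is $F_\lambda$. We shall also need the relations
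\begin{equation}\label{hypo}
F_\lambda(X)\leq H(X),\qquad \lim_{\lambda\to\infty}F_\lambda(X)=H(X),\qquad
F_\lambda(X)\leq(1-p_{max})\log(1+\lambda),
\end{equation}
where $p_{max}\equiv\max_x p(x)$. They are found in \cite[Section 2]{FMS}, the
last one being Proposition 2.5 there.

The following definition collects the properties which these entropies share.

\begin{Def}\label{adm}
An \emph{admissible entropy} is a real function $E$ of finite probability vectors,
written $E(X)$ when it is applied to the distribution of $X$, such that:
\begin{itemize}
\item[(1)] $E$ is symmetric and expansible (permuting the probabilities or
adjoining a zero does not change it), and $E(X)=0$ if $X$ is constant;
\item[(2)] $E$ is continuous and concave on each probability simplex;
\item[(3)] $E$ is strongly subadditive: $E(X,Y,Z)+E(Z)\leq E(X,Z)+E(Y,Z)$.
\end{itemize}
We put $E(X|Y)\equiv E(X,Y)-E(Y)$.
\end{Def}

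Examples are $H$, $F_\lambda$, $H_{\lambda,q}$ for $1\leq q\leq 2$, and $T_q$ for
$q\geq1$ \cite{Fur}. Taking $X=Y$ in (3) shows that $E(X|Z)\geq0$, and taking $Z$
constant gives the subadditivity.

A \emph{polymatroid} on a finite set $N$ is a nondecreasing function $h$ of the
subsets of $N$ with $h(\emptyset)=0$ and $h(S\cup T)+h(S\cap T)\leq h(S)+h(T)$.
We abbreviate $h(\{1,2\})$ to $h(12)$, and so on. The polymatroids on $[n]$ form a
rational polyhedral cone $\Gamma_n\subset\mathbb{R}^{2^n-1}$. It has nonempty
interior, because it contains the basis
\begin{equation}\label{basis}
\chi_T(S)\equiv\min\{1,|S\cap T|\}\qquad(\emptyset\neq T\subseteq[n]).
\end{equation}
(If $h=\sum_Tc_T\chi_T$, then $h([n])-h([n]\setminus S)=\sum_{T\subseteq S}c_T$,
and this determines the $c_T$.)

If $E$ is admissible, the \emph{entropy vector} $S\mapsto E(X_S)$ of any
$X_1,\cdots,X_n$ lies in $\Gamma_n$. For $H$ this was observed by Fujishige
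\cite{Fuj}. An inequality is called \emph{non-Shannon} if some polymatroid
violates it. The limits of entropy vectors of $H$ are called \emph{almost
entropic}, and they form a closed convex cone \cite{ZY97}. In 1998 Zhang and Yeung
\cite{ZY98} discovered that they satisfy the non-Shannon inequality
\begin{equation}\label{ZY}
\begin{split}
&2h(1)+2h(2)+h(3)+h(34)+4h(123)+h(124)\\
&\qquad\leq 3h(12)+3h(13)+3h(23)+h(14)+h(24).
\end{split}
\end{equation}
Mat\'u\v{s} \cite{MatInf} showed later that no finite list of linear inequalities
describes this cone.

The proof of (\ref{ZY}) applies the strong subadditivity to an auxiliary copy of
one of the variables. It also uses that the conditional entropy is additive for
conditionally independent variables. Auxiliary variables are at our disposal for
every entropy, whereas additivity is not: by the theorem of Acz\'el, Forte and Ng
\cite{AFN}, an additive admissible entropy is a multiple of $H$. So one may ask
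whether any non-Shannon inequality can be derived without additivity. We obtain
the following answers.

\begin{itemize}
\item Definition \ref{adm} implies none. For one admissible entropy, every interior
point of every $\Gamma_n$ is an entropy vector (Theorem \ref{main}). An admissible
entropy with no homogeneous linear non-Shannon inequality can be chosen uniformly
close to $H$ (Theorem \ref{near}).
\item If the chain rule is required as well, in the sense that
$E(X)=\sum_xf(p(x))$ with $f$ continuous, then (\ref{ZY}) can still fail, and no
linear non-Shannon inequality in four variables follows (Theorem \ref{four}). In
many variables, however, such inequalities do follow (Theorem \ref{powers} and
Corollary \ref{big}).
\end{itemize}

The closest earlier result known to us is due to Linden, Mosonyi and Winter
\cite{LMW}. They proved that the classical R\'enyi entropies of positive order
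$\alpha\neq1$ obey no homogeneous inequality apart from nonnegativity and
monotonicity. Those entropies are not subadditive. As in \cite{LMW}, we use
distributions with one large probability and many very small ones. For the Tsallis
entropies, $\Gamma_n$ was used as an outer bound by Vilasini and Colbeck \cite{VC}.

\section{Hypoentropies and polymatroids}

For a polymatroid $g$ on $N$ and $x\in\mathbb{R}^N$ we put
\begin{equation}\label{G}
G_g(x)\equiv\min_{T\subseteq N}\Big\{g(T)+\sum_{i\in N\setminus T}x_i\Big\}.
\end{equation}
For $x\geq0$ this is the rank of the vector $x$ in the sense of Edmonds \cite{Edm}.
The following properties are standard. We prove them for completeness.

\begin{Lem}\label{edmonds}
The function $G_g$ is concave, $G_g(0)=0$ and $G_g\leq g(N)$. For
$x\in\mathbb{R}^N$ and $u,v\geq0$ we have
\begin{eqnarray}
&&0\leq G_g(x+u)-G_g(x)\leq\sum_{i\in N}u_i,\label{lip}\\
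&&G_g(x+u+v)+G_g(x)\leq G_g(x+u)+G_g(x+v).\label{dr}
\end{eqnarray}
If $x_i\geq g(i)$ for $i\in S$ and $x_i=0$ for $i\notin S$, then $G_g(x)=g(S)$.
\end{Lem}

\textit{Proof:} The first assertions and (\ref{lip}) are read off from (\ref{G}).
Let $T$ and $T'$ attain the minimum for $x+u$ and $x+v$, respectively. We use
$T\cup T'$ for $x+u+v$ and $T\cap T'$ for $x$. The sum of the terms with $g$ does
not increase, the sum of those with $x$ is unchanged, and those with $u$ and $v$
do not increase. This gives (\ref{dr}). In the last assertion, $T=S$ gives the
value $g(S)$, and any $T$ gives at least
$g(T)+\sum_{i\in S\setminus T}g(i)\geq g(S)$.
\eop

The next lemma is an instance of a known rule for composing submodular functions,
see \cite{BB}.

\begin{Lem}\label{compose}
Let $g$ be a polymatroid on $N$. If $h_j$ $(j\in N)$ are polymatroids on a common
set, then so is $S\mapsto G_g\big((h_j(S))_{j\in N}\big)$. If $P_j$ $(j\in N)$ are
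admissible entropies, then so is $X\mapsto G_g\big((P_j(X))_{j\in N}\big)$.
\end{Lem}

\textit{Proof:} The composed set function is nondecreasing and vanishes at
$\emptyset$. Let $x$, $x+u$ and $x+v$ be the values of $(h_j)_{j\in N}$ at
$S\cap T$, $S$ and $T$. Then $u,v\geq0$, and the value at $S\cup T$ is at most
$x+u+v$. So the submodularity follows from (\ref{lip}) and (\ref{dr}). Applied to
the entropy vectors of $X,Y,Z$, this gives the strong subadditivity in the second
assertion. The other properties are inherited, since $G_g$ is continuous, concave
and nondecreasing.
\eop

We now use (\ref{hypo}). At a fixed level the hypoentropy hardly notices a rare
event, however much information is revealed on it. At a sufficiently high level it
notices almost all of that information.

\begin{Lem}\label{separate}
Let $\eta_1,\eta_2,\cdots$ and $\delta_1,\delta_2,\cdots$ be finite or infinite
sequences of positive numbers. There are random variables $Y_j$ and levels
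$\lambda_j>0$ such that
\begin{equation*}
H(Y_j)=\eta_j,\qquad F_{\lambda_j}(Y_j)\geq\frac{\eta_j}{2},\qquad
F_{\lambda_j}(Y_i)\leq\left\{
\begin{array}{ll}\eta_i&(i<j),\\ \delta_i&(i>j).\end{array}\right.
\end{equation*}
\end{Lem}

\textit{Proof:} Suppose that $Y_j$ and $\lambda_j$ have been chosen for $j<i$. Take
$0<\pi\leq1/2$ with $\pi\log(1+\lambda_j)\leq\delta_i$ for all $j<i$. The
distributions on $\{0,1,\cdots,m\}$ with $p(0)\geq1-\pi$ form a convex set, on
which $H$ takes the value $0$ and a value at least $\pi\log m$. For large $m$ one
of them therefore has Shannon entropy $\eta_i$. Let it be the distribution of
$Y_i$. By the limit in (\ref{hypo}) we can choose $\lambda_i$ with
$F_{\lambda_i}(Y_i)\geq\eta_i/2$. The required upper bounds follow from the two
inequalities in (\ref{hypo}).
\eop

\section{Entropies without non-Shannon inequalities}

We can now prove the main result. The same entropy serves for all numbers of
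variables.

\begin{The}\label{main}
There is an admissible entropy $E\leq H$, strictly concave on each simplex, with
the following properties for every $n$.
\begin{itemize}
\item[(1)] The entropy vectors of $n$ independent random variables are dense in
$\Gamma_n$.
\item[(2)] Every interior point of $\Gamma_n$ is the entropy vector of some random
variables $X_1,\cdots,X_n$.
\end{itemize}
\end{The}

\textit{Proof:} Let $g_1,g_2,\cdots$ be a list of the rational-valued polymatroids
on the sets $[1],[2],\cdots$, in which each of them occurs infinitely often. We
relabel their ground sets as consecutive intervals $N_1,N_2,\cdots$ which partition
the positive integers. For $j=1,2,\cdots$, with $j\in N_k$, we define recursively
\begin{equation*}
a_j\equiv2^{-j}\min\big(\{1\}\cup\{2^{-i}/\eta_i:\ i<j\}\big),\qquad
\eta_j\equiv\frac{2(1+g_k(j))}{a_j}.
\end{equation*}
Let $Y_j$ and $\lambda_j$ be given by Lemma \ref{separate} with $\delta_i=2^{-i}$,
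and put $P_j\equiv a_jF_{\lambda_j}$. Then
\begin{equation}\label{probe}
P_j\leq2^{-j}H,\qquad P_j(Y_j)\geq g_k(j)\quad(j\in N_k),\qquad
P_j(Y_i)\leq2^{-i-j}\quad(i\neq j).
\end{equation}
We define
\begin{equation}\label{E}
E(X)\equiv\sum_{k=1}^\infty G_{g_k}\big((P_j(X))_{j\in N_k}\big).
\end{equation}
Each term is admissible by Lemma \ref{compose}, and by (\ref{lip}) it lies between
$0$ and $\sum_{j\in N_k}2^{-j}H(X)$. So the series converges uniformly on each
simplex, $E$ is admissible, and $E\leq H$. Infinitely many terms have the form
$\min\{1,P_j\}$. On a given simplex such a term equals $P_j$ when $j$ is large.
Since $P_j$ is strictly concave, so is $E$.

We next estimate $E$ on a family of distributions. For $0\leq s\leq1$, let $Y_i(s)$
have the mixture distribution which gives the weight $s$ to the distribution of
$Y_i$ and the weight $1-s$ to a fixed most probable value of $Y_i$. This mixture
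majorizes the distribution of $Y_i$. Since $P_j$ is symmetric and concave, we get
$P_j(Y_i(s))\leq P_j(Y_i)$.

Fix $k$ and numbers $s_i\in[0,1]$ $(i\in N_k)$. Let $Z_i$ be independent random
variables distributed as $Y_i(s_i)$, and let $J\subseteq N_k$. Put $x_j=P_j(Z_j)$
for $j\in J$ and $x_j=0$ for all other positive integers $j$. The monotonicity and
the subadditivity of $P_j$, together with (\ref{probe}), give
\begin{equation*}
x_j\leq P_j(Z_J)\leq x_j+2^{-j}\varepsilon_k\quad(j=1,2,\cdots),\qquad
\varepsilon_k\equiv\sum_{i\in N_k}2^{-i}.
\end{equation*}
Applying (\ref{lip}) to every term of (\ref{E}), we obtain
\begin{equation}\label{estimate}
0\leq E(Z_J)-G_{g_k}\big((x_j)_{j\in N_k}\big)\leq\varepsilon_k .
\end{equation}
Note that $\varepsilon_k\to0$ as $k\to\infty$.

If all $s_i=1$, then Lemma \ref{edmonds} turns (\ref{estimate}) into
$0\leq E(Z_J)-g_k(J)\leq\varepsilon_k$. Every rational polymatroid occurs with
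arbitrarily large $k$, and the rational points are dense in $\Gamma_n$. This proves
(1).

To prove (2), let $h$ be an interior point of $\Gamma_n$ and let $\mathcal T$ be
the family of nonempty subsets of $[n]$. Since (\ref{basis}) is a basis, the points
$h-\sum_Tc_T\chi_T$ with small positive $c_T$ form an open subset of $\Gamma_n$.
Hence we can write
\begin{equation*}
h=g+\sum_{T\in\mathcal T}c_T\chi_T,\qquad 0<c_T<1,
\end{equation*}
with a rational polymatroid $g$. On the disjoint union of $[n]$ and $\mathcal T$ we
consider the rational polymatroid $g'(S\cup\mathcal A)\equiv g(S)+|\mathcal A|$. It
satisfies
\begin{equation*}
G_{g'}(x)=G_g(x_1,\cdots,x_n)+\sum_{T\in\mathcal T}\min\{1,x_T\}.
\end{equation*}
Take $k$ such that $g_k$ is a copy of $g'$, and identify $N_k$ with
$[n]\cup\mathcal T$. We keep $s_i=1$ for $i\in[n]$, let
$s=(s_T)_{T\in\mathcal T}$ vary in $[0,1]^{\mathcal T}$, and set
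\begin{equation*}
X_i\equiv\big(Z_i,(Z_T)_{T\ni i}\big)\qquad(i\in[n]).
\end{equation*}
The entropy vector $h_s$ of $X_1,\cdots,X_n$ depends continuously on $s$. We have
$h_s(S)=E(Z_J)$ with $J=S\cup\{T\in\mathcal T:T\cap S\neq\emptyset\}$. So
(\ref{estimate}) reads
\begin{equation*}
0\leq h_s(S)-g(S)-\sum_{T\in\mathcal T}m_T(s_T)\chi_T(S)\leq\varepsilon_k,\qquad
m_T(t)\equiv\min\{1,P_T(Y_T(t))\}.
\end{equation*}
Here $m_T(0)=0$ and $m_T(1)=1$. Write $h_s-h=\sum_T\psi_T(s)\chi_T$. Then
\begin{equation*}
|\psi_T(s)-(m_T(s_T)-c_T)|\leq C_n\varepsilon_k,
\end{equation*}
where $C_n$ depends only on $n$. If $k$ was taken large enough, each $\psi_T$ is
negative on the face $s_T=0$ and positive on the face $s_T=1$. By the
Poincar\'e--Miranda theorem, continuous functions on a cube with these signs have
a common zero. At that zero $h_s=h$.
\eop

\begin{Cor}\label{complete}
Let $\Theta:\mathbb{R}^{2^n-1}\to\mathbb{R}$ be continuous. The inequality
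$\Theta(h)\geq0$ holds for all entropy vectors of all admissible entropies if and
only if it holds on $\Gamma_n$. It is enough to test it on the entropy (\ref{E})
and on independent random variables.
\end{Cor}

\textit{Proof:} All these entropy vectors lie in $\Gamma_n$, and those in Theorem
\ref{main} (1) are dense there.
\eop

The entropy (\ref{E}) is far from $H$. We now show that an arbitrarily small
uniform perturbation already destroys all homogeneous linear non-Shannon
inequalities. The hypothesis below is satisfied by $H$, by $F_\lambda$, by $T_q$
$(q\geq1)$ and by $H_{\lambda,q}$ $(1\leq q\leq2)$, none of which exceeds $H$
\cite[Section 6]{FMS}.

\begin{The}\label{near}
Let $E_0$ be an admissible entropy with $E_0\leq CH$ for some constant $C$, and let
$\varepsilon>0$. There is an admissible entropy $E$ with
\begin{equation*}
E_0(X)\leq E(X)\leq E_0(X)+\varepsilon\qquad\mbox{for all }X,
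\end{equation*}
such that, for every $n$, the positive multiples of its entropy vectors are dense
in $\Gamma_n$.
\end{The}

\textit{Proof:} Let $g_1,g_2,\cdots$ list the rational polymatroids with values at
most $1$, each of them infinitely often, and put $w_k\equiv\varepsilon2^{-k^2}$. We
construct admissible entropies $E_k\leq\min\{1,A_kH\}$, with constants $A_k$, one
after another.

Let $g_k$ have the ground set $[n]$. Put $\kappa=1/(2kn^2)$ and choose $\eta>0$
with
\begin{equation}\label{small}
\Big(C+\sum_{1\leq l<k}w_lA_l\Big)n\eta\leq\frac{w_k}{k}.
\end{equation}
We apply Lemma \ref{separate} with $\eta_j=\eta\kappa^{n-j}$ and
$\delta_j=\kappa\eta_1$ $(j\in[n])$, and we take $Y_1,\cdots,Y_n$ independent. The
entropies $P_j\equiv2F_{\lambda_j}/\eta_j$ satisfy $P_j(Y_j)\geq1$, and
$P_j(Y_i)\leq2\kappa$ for $i\neq j$. Set $E_k\equiv G_{g_k}(P_1,\cdots,P_n)$ and
$A_k\equiv\sum_j2/\eta_j$. Lemmas \ref{edmonds} and \ref{compose} show that $E_k$
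is as required and that $E_k(Y_S)\geq g_k(S)$. The choice $T=S$ in (\ref{G}) gives
$E_k(Y_S)\leq g_k(S)+2n^2\kappa=g_k(S)+1/k$.

The series $E\equiv E_0+\sum_{k\geq1}w_kE_k$ converges uniformly and defines an
admissible entropy between $E_0$ and $E_0+\varepsilon$. For the variables of the
$k$-th step we have $H(Y_S)\leq n\eta$. We bound the earlier terms by (\ref{small})
and the later ones by $\sum_{l>k}w_l\leq4^{-k}w_k$. This yields
\begin{equation*}
g_k(S)\leq\frac{E(Y_S)}{w_k}\leq g_k(S)+\frac2k+4^{-k},
\end{equation*}
and the density follows.
\eop

\begin{Rem}
For $E_0=H$ we have $|E(X,Y)-E(X)-E(Y)|\leq2\varepsilon$ for all independent $X$
and $Y$. Thus even additivity up to a uniformly small error does not imply
(\ref{ZY}). In this case the violations are, necessarily, small in absolute value.
\end{Rem}

\section{The chain rule and the non-Shannon inequalities}

One property proved in \cite{FMS} has not been used so far, namely the chain rule.

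\begin{Def}
A \emph{sum-form entropy} is an admissible entropy $E_f(X)\equiv\sum_xf(p(x))$,
where $f$ is continuous on $[0,1]$ and $f(0)=f(1)=0$. We denote by $\Sigma_n$ the
closed convex cone generated by the entropy vectors of $n$ random variables with
respect to all sum-form entropies.
\end{Def}

A sum-form entropy obeys the chain rule
\begin{equation*}
E_f(X,Y)=E_f(X)+\sum_x\Big\{\sum_yf(p(x,y))-f(p(x))\Big\},
\end{equation*}
in which the term belonging to $x$ depends only on $p(x)$ and on the conditional
distribution of $Y$ given $x$. For the Tsallis hypoentropy this term is
$p(x)^qH_{\lambda p(x),q}(Y|x)$. Conversely, such a branching property is known to
lead to the sum form \cite{Ng}. The continuity of $f$ is part of our definition.

A homogeneous linear inequality holds for all sum-form entropies exactly when it
holds on $\Sigma_n$. This cone lies between the almost entropic cone and
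$\Gamma_n$. We first determine it for four variables.

\begin{The}\label{four}
The function
\begin{equation*}
V(X)\equiv\sum_x\min\{4p(x),\,1,\,4-4p(x)\}
\end{equation*}
is a sum-form entropy, and it violates the Zhang--Yeung inequality (\ref{ZY}).
Moreover $\Sigma_4=\Gamma_4$.
\end{The}

\textit{Proof:} For the first assertion only the strong subadditivity needs a
proof. The summand is $4p-\phi(4p)$, where $\phi(t)\equiv\max\{0,t-1,2t-4\}$ is
convex and nonnegative. Fix a value $z$ of $Z$. Let the matrix
$a_{ij}=4p(x_i,y_j,z)$ have row sums $b_i$, column sums $c_j$ and total sum
$s\leq4$. Since the linear terms cancel, it suffices to show
\begin{equation}\label{matrix}
\sum_i\phi(b_i)+\sum_j\phi(c_j)\leq\phi(s)+\sum_{i,j}\phi(a_{ij}).
\end{equation}

Suppose first that at most one row sum exceeds $1$, say $b_i\leq1$ for $i\geq2$.
Put $t_j=b_1+\sum_{l\leq j}(c_l-a_{1l})$. These numbers increase from $t_0=b_1$ to
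$s$. As $a_{1j}\leq t_{j-1}$, the convexity gives
$\phi(c_j)-\phi(a_{1j})\leq\phi(t_j)-\phi(t_{j-1})$. Summing over $j$ we get
(\ref{matrix}). The case where at most one column sum exceeds $1$ is symmetric.

Otherwise at least two row sums and at least two column sums exceed $1$. Then all
row and column sums are less than $3$, where $\phi(t)=(t-1)_+$. So each of the two
sums on the left of (\ref{matrix}) is at most $s-2$, and $2s-4\leq\phi(s)$. This
proves (\ref{matrix}).

Now let $X_3,X_4$ be independent fair bits, $X_1=\min\{X_3,X_4\}$ and
$X_2=\max\{X_3,X_4\}$. (This distribution on four atoms is a familiar example in
the study of Ingleton's inequality, see \cite{MS,MC}.) The summand of $V$ equals
$1$ at $p=\frac14,\frac12,\frac34$. Hence, for $S\neq\emptyset$, $V(X_S)$ is the
number of values of $X_S$, and the entropy vector is
\begin{equation}\label{vamos}
v(S)=\left\{\begin{array}{ll}
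2&(|S|=1),\\ 3&(|S|=2,\ S\neq\{3,4\}),\\ 4&(S=\{3,4\}\mbox{ or }|S|\geq3).
\end{array}\right.
\end{equation}
For $h=v$ the left side of (\ref{ZY}) is $34$ and the right side is $33$.

Finally, each extreme ray of $\Gamma_4$ contains either a nonzero entropy vector of
$H$, or one of the six vectors obtained from $v$ by permuting the variables
\cite{MS,HRSV}. All of them belong to $\Sigma_4$.
\eop

In view of Theorems \ref{main} and \ref{four} one might expect that
$\Sigma_n=\Gamma_n$ for all $n$. To disprove this, we compare sum-form entropies
with Shannon's entropy up to a fixed factor, and then amplify a non-Shannon
inequality until the factor no longer matters.

The almost entropic polymatroids are closed under \emph{contraction}, that is,
under the passage from $h$ to $S\mapsto h(S\cup D)-h(D)$ \cite[Lemma 1]{MC}. We
also use the convolution theorem of Mat\'u\v{s} \cite[Theorem 2]{Mat}: if $e$ is
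almost entropic and $m_i\geq0$, then
$I\mapsto\min_{J\subseteq I}\{e(J)+\sum_{i\in I\setminus J}m_i\}$ is almost
entropic. We need these two facts in the following combination.

\begin{Lem}\label{matus}
Let $e$ be almost entropic on a disjoint union $A\cup B$, let $\tau\geq0$, and put
\begin{equation*}
e_\tau(S)\equiv\min_{T\subseteq B}\{e(S\cup T)+\tau|B\setminus T|\}
\qquad(S\subseteq A).
\end{equation*}
Then $S\mapsto e_\tau(S)-e_\tau(\emptyset)$ is almost entropic.
\end{Lem}

\textit{Proof:} In the convolution theorem take $m_i=e(i)$ on $A$ and $m_i=\tau$ on
$B$. By the subadditivity of $e$, the value of the convolution at $S\cup B$ is
$e_\tau(S)$. It remains to contract $B$.
\eop

For $0\leq u\leq\infty$ we put
\begin{equation*}
R_u(X)\equiv\sum_xp(x)\min\{-\log p(x),\,u\}.
\end{equation*}

\begin{Lem}\label{trunc}
For any $X_1,\cdots,X_n$, the function $S\mapsto R_u(X_S)$ is almost entropic. In
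particular $R_u$ is an admissible entropy.
\end{Lem}

\textit{Proof:} We may assume $u<\infty$ and, by continuity, that all probabilities
are rational. Then the $X_i$ are functions on a set $\Omega$ of $M$ equiprobable
points, where $M$ can be taken arbitrarily large. As in the construction of Chan
and Yeung \cite{CY}, let $\sigma$ be a uniformly random permutation of $\Omega$.
Let $e$ be the Shannon entropy vector of the random variables $X_i\circ\sigma^{-1}$
$(i\in[n])$ and $\sigma(\omega)$ $(\omega\in\Omega)$.

Let $S\subseteq[n]$ and $T\subseteq\Omega$, and let $C$ run over the level sets of
$X_S$. Two permutations $\sigma,\sigma'$ give the same values to the variables
indexed by $S\cup T$ exactly when $\sigma^{-1}\sigma'$ preserves each $C$ and fixes
each point of $T$. Therefore
\begin{equation*}
e(S\cup T)=\log M!-\sum_C\log|C\setminus T|!\,.
\end{equation*}
The sequence $\log m!-\tau m$ is convex, so its maximum over $0\leq m\leq|C|$ is
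attained at an end point. With $A=[n]$ and $B=\Omega$ we thus have
\begin{equation*}
e_\tau(S)=\log M!-\sum_C\big(\log|C|!-\tau|C|\big)_+ .
\end{equation*}
Take $\tau=\log M-1-u$, which is positive for large $M$. By Stirling's formula,
$(\log(Mp)!-\tau Mp)/M\to p(u+\log p)$ as $M\to\infty$. Writing $p_C=|C|/M$, we get
\begin{equation*}
\frac{e_\tau(S)-e_\tau(\emptyset)}{M}\longrightarrow
u-\sum_Cp_C(u+\log p_C)_+=R_u(X_S).
\end{equation*}
The first assertion now follows from Lemma \ref{matus}. It implies the strong
subadditivity, and the summand $\min\{-p\log p,\,up\}$ is continuous and concave.
\eop

\begin{Prop}\label{factor}
Let $h$ be an entropy vector of a sum-form entropy. There is an almost entropic
$h^*$ such that
\begin{equation*}
h(S)-h(D)\leq h^*(S)-h^*(D)\leq4\{h(S)-h(D)\}\qquad\mbox{for all }D\subseteq S.
\end{equation*}
\end{Prop}

\textit{Proof:} Let the entropy be $E_f$. Split an event into three parts with
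probabilities $x,a,a$. Let $Z$ be the indicator of the event, and let $X$ and $Y$
be the indicators of the last two parts. The strong subadditivity gives
$f(x)+f(x+2a)\leq2f(x+a)$, so $f$ is concave. With $f'$ the right derivative, put
\begin{equation*}
\beta(t)\equiv\frac{f(t)-tf'(t)}{t}\quad(0<t<1),\qquad\mbox{so that}\qquad
\frac{f(p)}{p}=\int_p^1\beta(t)\frac{dt}{t}.
\end{equation*}
By the concavity, $t\beta(t)$ is nonnegative and nondecreasing. We claim that
\begin{equation}\label{almost}
\beta(x)\leq4\beta(y)\qquad(0<x\leq y<1).
\end{equation}
This is clear for $y\leq4x$. Otherwise let $m$ be the integer part of $y/(2x)$, so
that $2mx\leq y\leq4mx$. Let $Z$ be the indicator of an event of probability $2mx$.
On this event let $(X,Y)$ be uniform on $[2]\times[m]$, and outside it let $(X,Y)$
be constant. The strong subadditivity gives $2mf(x)+f(2mx)\leq2f(mx)+mf(2x)$.
Divided by $2mx$, this is the middle inequality in
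\begin{equation*}
\frac{\beta(x)}{2}\leq\int_x^{2x}\beta(t)\frac{dt}{t}
\leq\int_{mx}^{2mx}\beta(t)\frac{dt}{t}\leq\frac{y\beta(y)}{2mx}.
\end{equation*}
The outer inequalities hold because $t\beta(t)$ is nondecreasing. This proves
(\ref{almost}).

Hence $\beta^*(t)\equiv\sup_{x\leq t}\beta(x)$ is nondecreasing and
$\beta\leq\beta^*\leq4\beta$. For $c>0$ the set $\{t:\beta^*(t)>c\}$ is, up to an
end point, an interval $(e^{-u_c},1)$ with $0\leq u_c\leq\infty$. So
\begin{equation*}
E^*(X)\equiv\sum_xp(x)\int_{p(x)}^1\beta^*(t)\frac{dt}{t}
=\int_0^\infty R_{u_c}(X)\,dc,
\end{equation*}
and this is finite, being at most $4E_f(X)$. By Lemma \ref{trunc}, the function
$h^*(S)\equiv E^*(X_S)$ is almost entropic. Finally,
\begin{equation*}
E_f(X|Y)=\sum_{x,y}p(x,y)\int_{p(x,y)}^{p(y)}\beta(t)\frac{dt}{t},
\end{equation*}
and the same formula holds for $E^*$ with $\beta^*$. Since $p(x,y)\leq p(y)$, the
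proposition follows from $\beta\leq\beta^*\leq4\beta$.
\eop

We turn to the amplification. It is modelled on the lexicographic products which
Blasiak, Kleinberg and Lubetzky \cite{BKL} used to separate linear from nonlinear
network codes. A \emph{matroid} is an integer-valued polymatroid $r$ with
$r(i)\leq1$ for all $i$. Let $r$ be a matroid on $N$ with $r(N)>0$. We define its
\emph{powers} $r_k$, on the sets $N^k$, by $r_1\equiv r/r(N)$ and
\begin{equation*}
r_{k+1}(S)\equiv\frac{1}{r(N)}\,G_r\big((r_k(S_i))_{i\in N}\big),\qquad
S_i\equiv\{a\in N^k:(i,a)\in S\}.
\end{equation*}
By Lemmas \ref{edmonds} and \ref{compose}, each $r_k$ is a polymatroid and
$r_k(N^k)=1$. The next theorem says that the linear inequalities common to all
sum-form entropies suffice to recognize the almost entropic matroids.

\begin{The}\label{powers}
A matroid $r$ on $N$ with $r(N)>0$ is almost entropic if and only if
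$r_k\in\Sigma_{|N|^k}$ for every $k\geq1$.
\end{The}

\textit{Proof:} Suppose that $r$ and $r_k$ are almost entropic. On the disjoint
union of $N^{k+1}$ and $N$ consider
\begin{equation*}
e(S\cup T)\equiv r(T)+\sum_{i\in N}e_i(S\cup T),\qquad
e_i(S\cup T)\equiv\left\{\begin{array}{ll}r_k(S_i)&(i\notin T),\\
1&(i\in T).\end{array}\right.
\end{equation*}
Each $e_i$ arises from $r_k$ by adjoining constant variables and one variable which
lists all the others. So $e$ is almost entropic. In Lemma \ref{matus} with $B=N$
and $\tau=1$ we have $e_\tau(S)=|N|+r(N)r_{k+1}(S)$. Hence $r_{k+1}$ is almost
entropic. By induction all powers are almost entropic, and so they lie in the
respective cones $\Sigma_{|N|^k}$.

Suppose now that $r$ is not almost entropic. Then some inequality
$\sum_Sc_Sh(S)\geq0$ holds for all almost entropic $h$ and fails for $r$. The
number $\alpha\equiv\sum_{c_S<0}|c_S|$ is positive, and the inequality can be
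written as
\begin{equation}\label{Lambda}
h(N)\leq\Lambda(h)\equiv\frac1\alpha\sum_{c_S>0}c_Sh(S)
+\frac1\alpha\sum_{c_S<0}|c_S|\{h(N)-h(S)\}.
\end{equation}
Thus $\theta\equiv\Lambda(r)/r(N)<1$. Adding one element at a time, we expand
\begin{equation*}
\Lambda(h)=\sum_lb_l\{h(D_l\cup\{i_l\})-h(D_l)\},\qquad b_l\geq0,\quad
i_l\notin D_l .
\end{equation*}
We define linear forms $\Lambda_k$ on the set functions on $N^k$ by
$\Lambda_1\equiv\Lambda$ and
\begin{equation*}
\Lambda_{k+1}(h)\equiv\sum_lb_l\Lambda_k(h^{(l)}),\qquad
h^{(l)}(A)\equiv h\big((D_l\times N^k)\cup(\{i_l\}\times A)\big)-h(D_l\times N^k).
\end{equation*}
Each $\Lambda_k(h)$ is a nonnegative combination of differences $h(S)-h(D)$ with
$D\subseteq S$.

If $h$ is almost entropic on $N^{k+1}$, then so are $T\mapsto h(T\times N^k)$ and
all $h^{(l)}$. Hence (\ref{Lambda}) and induction on $k$ give
\begin{equation*}
h(N^{k+1})\leq\sum_lb_lh^{(l)}(N^k)\leq\Lambda_{k+1}(h).
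\end{equation*}
If $h$ is an entropy vector of a sum-form entropy, indexed by $N^k$, then
Proposition \ref{factor} yields
$h(N^k)\leq h^*(N^k)\leq\Lambda_k(h^*)\leq4\Lambda_k(h)$. Therefore
\begin{equation}\label{new}
h(N^k)\leq4\Lambda_k(h)\qquad\mbox{for all }h\in\Sigma_{|N|^k}.
\end{equation}

It remains to evaluate $\Lambda_k(r_k)$. Let $x$ equal $1$ on $D$, equal
$t\in[0,1]$ at one point $i\notin D$, and vanish elsewhere. Distinguishing $i\in T$
and $i\notin T$ in (\ref{G}), we find
\begin{equation*}
G_r(x)=\min\{r(D\cup\{i\}),\,r(D)+t\}=r(D)+t\{r(D\cup\{i\})-r(D)\},
\end{equation*}
because the last difference is $0$ or $1$. Consequently
\begin{equation*}
r_{k+1}^{(l)}=\frac{r(D_l\cup\{i_l\})-r(D_l)}{r(N)}\;r_k ,
\end{equation*}
so $\Lambda_{k+1}(r_{k+1})=\theta\Lambda_k(r_k)$ and $\Lambda_k(r_k)=\theta^k$.
Since $r_k(N^k)=1$, the polymatroid $r_k$ violates (\ref{new}) as soon as
$4\theta^k<1$.
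\eop

\begin{Cor}\label{big}
There is a homogeneous linear non-Shannon inequality in $8^{61}$ variables which
holds for every sum-form entropy. In particular, no sum-form entropy has the
density property of Theorem \ref{main} or of Theorem \ref{near}.
\end{Cor}

\textit{Proof:} Let $r$ be the V\'amos matroid \cite{Oxl}. It has rank $4$ and eight
elements, which fall into four pairs, and the ranks of the unions of pairs are
given by (\ref{vamos}). In the preceding proof we take the inequality (\ref{ZY}),
applied to the four pairs. Then $\alpha=11$ and
$\alpha\{r(N)-\Lambda(r)\}=34-33=1$, so that $\theta=43/44$. As
$4(43/44)^{61}<1$, the inequality (\ref{new}) with $k=61$ is non-Shannon.
\eop

\section{Conditional entropies and conditional independence}

Conditional independence is expressed by an equality in the strong subadditivity.
It therefore concerns the boundary of $\Gamma_n$, which Theorem \ref{main} only
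approximates. If we condition on one more variable and let the entropy depend on
the polymatroid, such equalities can be prescribed exactly.

\begin{The}\label{exact}
Let $h\in\Gamma_n$ satisfy $h([n])>h([n]\setminus\{i\})$ for all $i$. There are an
admissible entropy $E$ and random variables $W,X_1,\cdots,X_n$ such that
$E(X_S|W)=h(S)$ for all $S\subseteq[n]$.
\end{The}

\textit{Proof:} After scaling we may assume $h([n])\leq1$. For small $\delta>0$ the
function $g(S)\equiv h(S)-\delta|S|$ is a polymatroid. Take an integer
$b\geq(1+\delta)/\delta$ and put
\begin{equation*}
u_0=\log n,\qquad u_j=u_{j-1}+b^j\log2,\qquad M_j=\frac{b^j\log2}{n}
\qquad(j\in[n]).
\end{equation*}
For $z=(z_0,\cdots,z_n)\in\mathbb{R}^{n+1}$ we define
\begin{equation*}
y_j(z)\equiv\frac{z_j-z_{j-1}}{M_j}-(n-j),\qquad
\Psi(z)\equiv G_g(y(z))+\delta\sum_{j=1}^ny_j(z)+\frac{1+\delta}{M_1}z_0 .
\end{equation*}
The function $\Psi$ is concave. It is also nondecreasing. Indeed, let $z_j$
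increase by $t$. By (\ref{lip}), the loss through $y_{j+1}$ is at most
$(1+\delta)t/M_{j+1}$, and there is no loss if $j=n$. The gain is at least
$\delta t/M_j$ if $j\geq1$, and it is $(1+\delta)t/M_1$ if $j=0$. By the choice of
$b$ the gain covers the loss.

Let $z(X)\equiv(R_{u_0}(X),\cdots,R_{u_n}(X))$ and $E(X)\equiv\Psi(z(X))-\Psi(0)$.
Then $E$ has the properties (1) and (2) of Definition \ref{adm}. By Lemma
\ref{trunc},
\begin{equation*}
z(X,Y,Z)\leq z'\equiv z(X,Z)+z(Y,Z)-z(Z).
\end{equation*}
The function $\min\{t,u_j\}-\min\{t,u_{j-1}\}$ is nondecreasing in $t$, and a joint
probability does not exceed a marginal one. Hence $y(z(X,Z))$ and $y(z(Y,Z))$ are
at least $y(z(Z))$. Since $y$ is affine, (\ref{dr}) gives
\begin{equation*}
\Psi(z(X,Y,Z))\leq\Psi(z')\leq\Psi(z(X,Z))+\Psi(z(Y,Z))-\Psi(z(Z)).
\end{equation*}
So $E$ is admissible.

Let $J$ be uniform on $[n]$. On the event $J=j$, let $W$ consist of $j$ and of
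$\sum_{1\leq i<j}b^i$ independent fair bits, let $X_j$ consist of $b^j$ further
independent fair bits, and let all other $X_i$ be blank. On this event each value
of $(X_S,W)$ has probability $e^{-u_j}$ if $j\in S$, and $e^{-u_{j-1}}$ otherwise.
It follows that $R_{u_0}(X_S,W)=u_0$ and that $y(z(X_S,W))$ is the indicator vector
of $S$. By Lemma \ref{edmonds}, $E(X_S|W)=g(S)+\delta|S|=h(S)$.
\eop

\begin{Rem}
For pairwise disjoint $A,B,C\subseteq[n]$ consider the statement
\begin{equation*}
E(X_A|X_C,W)=E(X_A|X_B,X_C,W).
\end{equation*}
For a polymatroid, the corresponding equality is not affected by adding $|S|$ to
$h(S)$. So, by Theorem \ref{exact}, an implication between such statements holds
for all admissible entropies and all $W,X_1,\cdots,X_n$ if and only if it holds for
all polymatroids. This is the structural implication of Studen\'y \cite{Stu}, which
is decided by linear programming. The implication problem for ordinary conditional
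independence is, in contrast, undecidable \cite{Li,KY}.
\end{Rem}

\section{Concluding remarks}

We have compared three sets of assumptions on an entropy. Symmetry, expansibility,
continuity, concavity and strong subadditivity give the inequalities valid for all
polymatroids and no others (Corollary \ref{complete}). With the sum form, they give
no new linear inequality in four variables (Theorem \ref{four}), but they give new
ones in many variables (Corollary \ref{big}). With additivity, they single out the
multiples of Shannon's entropy \cite{AFN}. In particular, a proof of the
Zhang--Yeung inequality for a generalized entropy has to use more than the chain
rule and the properties in Definition \ref{adm}.

The hypoentropies enter the construction through their strong subadditivity and the
three relations (\ref{hypo}). The resulting entropy (\ref{E}) serves to show what
the axioms imply. We do not propose it as a practical measure of information, and
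the alphabets which it requires grow very fast.

Two questions remain open here. We do not know whether every boundary point of
$\Gamma_n$ is exactly the entropy vector of some admissible entropy, without
conditioning. Nor do we know the least $n$ with $\Sigma_n\neq\Gamma_n$. Our results
place it between $5$ and $8^{61}$, and we have not tried to optimize the upper
bound.

\end{document}
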